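# A Tight Order Bound for the Q Method and Other Deterministic Linear-System Methods in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Key words:** Second order cone programming, Q method, Order of convergence, Oracle lower bounds

## Abstract

We show that the order two of the Q method cannot be improved, in the worst case, by any deterministic algorithm that learns the constraint matrix only from linear systems and matrix-vector products. Let an iteration consist of one factorization, $j$ solves and a bounded number of products. We give a family of uniformly well-conditioned problems, with solutions within $O(\delta)$ of a known point, on which $k$ iterations leave a worst-case error of at least $(c_*\delta)^{(j+1)^k}$, provided there are at least $C_*k$ cones. The constants depend only on the work allowed per iteration. The Q method with unit steps, reusing its factorization when $j>1$, attains the same exponent.

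## 1 Introduction

We consider the second order cone program (SOCP) and its dual,

$$
\begin{array}{llcll}
\min & c^Tx &\qquad& \max & b^Ty\\
\text{s.t.} & Ax=b,\ x_i\in\mathcal Q, && \text{s.t.} & A^Ty+z=c,\ z_i\in\mathcal Q,
\end{array}\tag{1}
$$

where $x$ and $z$ have $n$ blocks and $\mathcal Q=\{(x_0,\bar x):x_0\ge\|\bar x\|\}$. All blocks in this paper have dimension three.

The Q method of Alizadeh and Xia [3, 12], which originates in semidefinite programming [2], applies Newton's method to the eigenvalues of $x$ and $z$ and to their common Jordan frame. Theorem 1 of [3] gives order two at a nondegenerate, strictly complementary solution. The method leaves many choices open: the rotation that updates the frame, the step lengths, the centering parameter, and whether to use correctors or past iterates. We ask whether any of these can raise the order. For linear programming there is no limit, since one linear system yields the exact solution once the optimal partition is known [13].

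Optimal orders have been studied mainly for general smooth problems. In [10, 9] order $j+1$ is obtained by using one Jacobian $j$ times. In [11] the maximal order of methods using derivatives at current and past iterates is studied for operator equations. In [5] an optimal order is conjectured for scalar multipoint iterations. In [7, 4] it is shown that second order methods need $\Omega(\log\log(1/\epsilon))$ steps on smooth strongly convex functions; a bound up to a constant factor does not determine the order. These lower bounds hide a nonlinear function from the algorithm. In (1) the nonlinearity is known in advance and only a matrix can be hidden. Lower bounds for a hidden matrix are proved in [6], but for products rather than solves. We know of no earlier result that determines the best order for SOCP.

We determine it for deterministic algorithms that reach $A$ through solves and products. Suppose that iteration $i$ uses a bounded number of factorizations and products, and $j_i$ successive rounds of solves. If the number of cones is at least a constant times $k$, the best worst-case order of $k$ iterations on our family is exactly

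$$E=(j_1+1)(j_2+1)\cdots(j_k+1).\tag{2}$$

The Q method attains it. Memory, other search directions, extra products and parallel right-hand sides affect only the constants.

Two ideas are borrowed. Changing the data orthogonally to all past queries comes from [7, 6], and chains of squarings are familiar from [8, 4]. The new difficulty is that a solve responds at once to a hidden direction and passes it through an arbitrary linear map. Proposition 5 overcomes this by a dimension count.

## 2 The algorithms and the problems

Norms are Euclidean or spectral. We write $\odot$ for the componentwise product, so $\|u\odot u'\|\le\|u\|\|u'\|$, and $\mathbf 1$ for the vector of ones. Constants in $O(\cdot)$ are absolute unless stated otherwise. For a vector or matrix, $O(\cdot)$ bounds the norm.

### 2.1 Algorithms

A *system* is a choice of matrices $M_0,\dots,M_4$ for which

$$M_0v+M_1x+M_2y+M_3Ax+M_4A^Ty=h\tag{3}$$

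is a square linear system in $(v,x,y)$. Here $v$ is a vector of auxiliary unknowns of any length. No structure is required of the $M_i$, so the usual primal-dual Newton systems, with any scaling, have this form.

An algorithm knows $b$, $c$ and the family of problems. It learns about $A$ in rounds of two kinds.

- In a *product round* it submits at most $p$ pairs $(x,y)$ and receives $Ax$ and $A^Ty$ for each.
- In a *solve round* it submits a right-hand side $h$ for each of $p$ systems. For each it receives the solution $(v,x,y)$ together with $Ax$ and $A^Ty$.

The algorithm has *type* $(p,s)$ and *schedule* $(j_1,\dots,j_k)$, where $1\le j_i\le s$, if it makes $k$ iterations, and iteration $i$ has at most $s$ rounds, of which at most $j_i$ are solve rounds.

The $p$ systems, which need not be distinct, are chosen just before the first solve round of an iteration and are kept for that iteration. This choice models the factorization. The algorithm *breaks down* if it chooses a singular system. At the end it outputs an estimate $\tilde y$ of the dual solution.

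Each choice may be any deterministic function of $b$, $c$ and all earlier answers. Computation and memory are unrestricted.

### 2.2 A family of regular problems

Let $\varphi(u)=u+u\odot u$. For $G\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$ consider

$$\min\ \mathbf 1^Ty\quad\text{s.t.}\quad y\ge\varphi(u),\quad u=Gy+a.\tag{4}$$

This is the dual problem in (1), with $b=-\mathbf 1$ and

$$z_i=\Big(\frac{1+y_i-u_i}2,\ \frac{1-y_i+u_i}2,\ u_i\Big),$$

since $\det z_i=y_i-u_i-u_i^2$. The vector $c$ depends only on $a$. With $w_i=(x_{i0}-x_{i1})/2$ and $\hat x_i=w_i-x_{i2}$ we have

$$Ax=G^T\hat x-w,\qquad (A^Ty)_i=\Big(\frac{(Gy-y)_i}2,\ \frac{(y-Gy)_i}2,\ -(Gy)_i\Big).\tag{5}$$

Thus a query involves $G$ only through $Gy$ and $G^T\hat x$. We call $y$ its *right vector* and $\hat x$ its *left vector*.

Let $\eta_0\le1/20$ be a small absolute constant, to be fixed in Section 3. For $0<\delta\le\eta_0$, let $\mathcal P(n,\delta)$ be the family of problems (4) with

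$$\|G\|\le\eta_0,\qquad G^T\mathbf 1=0,\qquad\|a\|\le\delta .$$

PROPOSITION 1 *Let $\|G\|\le1/20$ and $\|a\|\le1/10$.*

1. *The equation $y=\varphi(Gy+a)$ has exactly one solution $y^*$ in the unit ball. Both $y^*$ and $u^*=Gy^*+a$ have norm at most $2\|a\|$.*
2. *If also $G^T\mathbf 1=0$, then $A$ has full row rank and both problems (1) are strictly feasible. The optimal solution is unique, primal and dual nondegenerate, and strictly complementary, and its $y$-part is $y^*$.*

Proof: On the unit ball $\|Gy+a\|\le0.15$. Hence $y\mapsto\varphi(Gy+a)$ maps the ball into itself with Lipschitz constant at most $1.3/20$. The bounds follow from $\|y^*\|\le1.15(\|y^*\|/20+\|a\|)$.

Put $\Phi=I+2\operatorname{Diag}(u^*)$. The matrix $I-\Phi G$ is invertible. Let $w^*$ solve $(I-G^T\Phi)w^*=\mathbf 1$. Then $(I-G^T\Phi)(w^*-\mathbf 1)=2G^Tu^*$, so $\|w^*-\mathbf 1\|\le\|a\|$ and $w^*>0$.

The slack $z_i^*$ at $y^*$ is a nonzero boundary point of $\mathcal Q$. Set $x_i^*=2w_i^*(z^*_{i0},-\bar z_i^*)$. Then $\hat x^*=\Phi w^*$, and (5) gives $Ax^*=b$. So $(x^*,y^*,z^*)$ is optimal and strictly complementary.

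Nondegeneracy in the sense of [1] means here that

$$\operatorname{range}A^T\cap\bigoplus_i\mathbb Rz_i^*=0,\qquad \ker A\cap\bigoplus_i\mathbb Rx_i^*=0 .$$

A vector $A^Ty$ in the first intersection is tangent to every cone at $z^*$, so $(I-\Phi G)y=0$. A vector in the second satisfies $(I-G^T\Phi)w=0$. Both intersections are therefore zero. By complementarity, every optimal $z_i$ is a multiple of $z_i^*$ and every optimal $x_i$ is a multiple of $x_i^*$, which gives uniqueness.

By (5), $A^T$ is injective and $x_i=(2,0,0)$ is strictly feasible. For small $\epsilon>0$, so is $y^*+\epsilon(I-\Phi G)^{-1}\mathbf 1$. ■

## 3 The Q method

Let $d_{1,2}=\frac12(1,\pm1,0)$, and let $Q(\theta)$ rotate the last two coordinates by the angle $\theta$. The Q method works with $\zeta=(\lambda,\omega,\theta,y)$, where

$$x_i=Q(\theta_i)(\lambda_{i1}d_1+\lambda_{i2}d_2),\qquad z_i=Q(\theta_i)(\omega_{i1}d_1+\omega_{i2}d_2).$$

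Put $F(\zeta)=(Ax-b,\ A^Ty+z-c,\ \lambda\odot\omega)$. An iteration starting from $\zeta^0$ with $j$ solves repeats the following step $j$ times. Solve

$$F'(\zeta^0)\Delta=(0,0,\mu\mathbf 1)-F(\zeta),\tag{6}$$

add $\Delta$ to $\lambda$, $\omega$ and $y$, and add $2\arctan(\Delta\theta_i/2)$ to $\theta_i$. The last update is the Cayley transformation. For $j=1$ this is the iteration of [3] with unit step lengths.

Each step is one solve. Indeed, let $v=(\Delta\lambda,\Delta\omega,\Delta\theta)$, and let $X$ and $Z$ be the derivatives of $x$ and $z$ at $\zeta^0$. With $y^+=y+\Delta y$, (6) reads

$$
\begin{gathered}
x^+-Xv=x,\qquad Ax^+=b,\qquad A^Ty^++Zv=c-z,\\
\omega^0\odot\Delta\lambda+\lambda^0\odot\Delta\omega=\mu\mathbf 1-\lambda\odot\omega .
\end{gathered}
$$

This has the form (3), and its left side depends only on $\zeta^0$.

Let $\zeta^\circ$ be the point with $\lambda_i=(0,2)$, $\omega_i=(1,0)$, $\theta=0$ and $y=0$. The optimum $\zeta^*$ has

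$$\lambda_i=\big(0,\,2w_i^*(1+u_i^{*2})\big),\qquad\omega_i=(1+u_i^{*2},\,0),\qquad\theta_i=2\arctan u_i^*,$$

so $\|\zeta^*-\zeta^\circ\|=O(\delta)$.

PROPOSITION 2 *There are absolute constants $\eta_0$ and $K$, with $K\eta_0\le1/4$, such that the following hold on $\mathcal P(n,\delta)$ for all $n$ and $k$.*

1. *$\|F'(\zeta^*)^{-1}\|=O(1)$.*
2. *Started at $\zeta^\circ$ with $\mu=0$ and schedule $(j_1,\dots,j_k)$, the Q method ends within $(K\delta)^E$ of $\zeta^*$, where $E$ is given by (2).*
3. *If all $j_i=1$, the same bound holds for a starting point and positive values of $\mu$ that depend only on $n$ and $\delta$, with $\lambda,\omega>0$ at every iterate.*

Proof: For $G=0$, the matrix $F'(\zeta^\circ)$ consists of $n$ copies of one $6\times6$ block. This block is nonsingular. In its kernel, complementarity gives $\Delta\lambda_1=\Delta\omega_2=0$. The dual equation then gives $\Delta\omega_1=\Delta\theta=\Delta y=0$, and the primal equation gives $\Delta\lambda_2=0$.

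Changing $G$ changes $F'(\zeta^\circ)$ by $O(\|G\|)$. The nonlinear maps in $F$ act block by block and $\|A\|=O(1)$, so $F'$ has an absolute Lipschitz constant on the unit ball about $\zeta^\circ$. For small $\eta_0$ it follows that $\|F'(\zeta)^{-1}\|=O(1)$ on a ball of absolute radius about $\zeta^*$. This proves part 1.

Suppose that $e=\|\zeta-\zeta^*\|\le e^0=\|\zeta^0-\zeta^*\|$ and that $\zeta^0$ lies in this ball. Use Taylor's formula and $|2\arctan(t/2)-t|\le|t|^3$. The error $e^+$ after the step (6) then satisfies

$$\|\Delta\|\le C_0(e+\sqrt n\mu),\qquad e^+\le C_0(e^0e+\sqrt n\mu)+\|\Delta\|^3\tag{7}$$

with $C_0$ absolute. For $\mu=0$ this gives $e^+\le C e^0e$ with $C$ absolute. An iteration with $j$ solves therefore replaces $Ce^0$ by at most $(Ce^0)^{j+1}$. Part 2 follows.

For part 3, put $\delta_0=\delta$, $\delta_{k+1}=K\delta_k^2$ and $\mu_k=\delta_k/\sqrt n$. Start from $\zeta^\circ$ modified by $\lambda_{i1}=\mu_0$ and $\omega_{i2}=\mu_0/2$, and use $\mu=\mu_k$ in iteration $k$. Choose an absolute $C_1\ge C_0+1$ such that the initial error is at most $C_1\delta$.

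We claim that after $k$ iterations the error is at most $C_1\delta_k$ and all entries of $\lambda\odot\omega$ lie in $[\mu_k/2,2\mu_k]$. Assume this for $k$. By (7), $\|\Delta\|=O(\delta_k)$, and for large $K$ the new error is at most $(C_0+1)\delta_{k+1}$.

In each product $\lambda_{il}\omega_{il}$ one factor is at least $1/2$, before and after the step. The other factor is $O(\mu_k)$, and by the last equation of (6) so is its change. The new product is therefore $\mu_{k+1}+O(\mu_k\delta_k)$. Since $\mu_{k+1}=K\delta_k\mu_k$, this lies in $[\mu_{k+1}/2,2\mu_{k+1}]$ for large $K$, and both factors stay positive.

Finally take $K\ge C_1$, and choose $\eta_0$ small after $K$. Then $C_1\delta_k\le(K\delta)^{2^k}$. ■

## 4 The lower bound

Fix an algorithm of type $(p,s)$ with $k$ iterations that does not break down on $\mathcal P(n,\delta)$. Set

$$L=3(p+1)(s+1),\qquad R=6L,\qquad r=8(p+1),\qquad\eta=\epsilon_0/\sqrt{rR},$$

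where $\epsilon_0\le\eta_0$ is a sufficiently small absolute constant. Assume that

$$n\ge 4rRLk/\eta^2.\tag{8}$$

We take $a=\eta\delta e_1$ and build $G$ while the algorithm runs.

Let $P_Y$ denote the orthogonal projector onto a subspace $Y\subseteq\mathbb R^n$. For a set $\mathcal I$ of coordinates put $\ell_{\mathcal I}(Y)=\sum_{i\in\mathcal I}\|P_Ye_i\|^2$. We use three elementary facts.

- **(a)** The sum of $\ell_{\mathcal I}(Y)$ over disjoint sets $\mathcal I$ is at most $\dim Y$.
- **(b)** If $Y\subseteq Y'$, then $\ell_{\mathcal I}(Y')\le\ell_{\mathcal I}(Y)+\dim Y'-\dim Y$.
- **(c)** For orthonormal vectors $g_m$ supported on $\mathcal I$, $\sum_m\|P_Yg_m\|^2\le\ell_{\mathcal I}(Y)$.

### 4.1 Changes that the algorithm cannot see

We maintain a matrix $G$ and subspaces $V$ and $W$ with the following properties.

1. $G=\sum_m\kappa_m\xi_mf_m^T$ with $0<\kappa_m\le\eta$. The $f_m\in V$ are orthonormal, the $\xi_m\in W$ are orthonormal and orthogonal to $\mathbf 1$, and $\mathbf 1\in W$.
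2. All answers given so far are correct for $G$. Their right vectors lie in $V$ and their left vectors lie in $W$.

By the first property $\|G\|\le\eta$ and $G^T\mathbf 1=0$, so the problem belongs to $\mathcal P(n,\delta)$. Initially $G=0$, $V=0$ and $W=\mathbb R\mathbf 1$.

From now on $y$ denotes the optimal solution for the current $G$, and $u=Gy+a$. Put

$$\rho=\operatorname{dist}(y,V),\qquad f=(y-P_Vy)/\rho .$$

We call $\beta$ an *admissible amplitude* if $0<\beta\le\eta\rho/2$. Initially $\eta^2\delta/2$ is admissible.

PROPOSITION 3 *Let $\beta$ be admissible and let $\xi\perp W$ be a unit vector. There is $\kappa\in(0,\eta]$ such that all earlier answers are correct for $G'=G+\kappa\xi f^T$. The optimal solution $y'$ for $G'$ and the vector $u'=G'y'+a$ satisfy*

$$u'-u=G(y'-y)+\beta\xi,\tag{9}$$

$$u'-u=\beta(\xi+O(\eta)),\qquad y'-y=\beta(\xi+O(\eta)).\tag{10}$$

*In particular, $\operatorname{dist}(y',Y)\ge\beta/2$ for every subspace $Y$ containing $y$ with $\|P_Y\xi\|=O(\eta)$.*

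Proof: We have $\|a+\beta\xi\|\le2\eta$. Let $y'$ be the solution of $y'=\varphi(Gy'+a+\beta\xi)$ given by Proposition 1, and put $u'=Gy'+a+\beta\xi$. Then (9) holds, $u$ and $u'$ are $O(\eta)$, and

$$y'-y=(\mathbf 1+u+u')\odot(u'-u).\tag{11}$$

Equations (9) and (11) give $\|y'-y\|\le2\beta$ and then (10). The statement about $Y$ follows from (10).

Since $f^Ty'\ge\rho-2\beta\ge\rho/2$, the number $\kappa=\beta/f^Ty'$ lies in $(0,\eta]$. With this choice $G'y'+a=u'$, so $y'$ is optimal for $G'$.

The difference $G'-G$ vanishes on $V$ and its transpose vanishes on $W$. By (5), the earlier answers satisfy the same equations for $G'$. They are the unique solutions of those equations, because the algorithm does not break down on $G'$. ■

A *move* replaces $G$ by $G'$, adds $f$ to $V$ and adds $\xi$ to $W$. Note that $V+\mathbb Rf=V+\mathbb Ry$.

In each round we wait for the queries, make one move, answer according to $G'$, and add the new right and left vectors to $V$ and $W$. Properties 1 and 2 are preserved. We also make one extra move whenever the systems are chosen, and one at the end.

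There are at most $k(s+1)+1$ moves, and each raises $\dim V$ and $\dim W$ by at most $p+1$. Hence throughout

$$\dim V+\dim W\le2Lk.\tag{12}$$

### 4.2 Products

PROPOSITION 4 *In a product round, or when no query is pending, there is a move of any admissible amplitude $\beta$ after which $\eta^2\beta$ is admissible.*

Proof: Let $Y$ be spanned by $V$, $y$ and the submitted right vectors. This is the next space $V$, and it does not depend on $\xi$. By (a), (8) and (12), some coordinate vector satisfies $\|P_Ye_i\|^2+\|P_We_i\|^2\le\eta^2$.

Take $\xi$ to be the normalized projection of $e_i$ onto $W^\perp$. Then $\|P_Y\xi\|=O(\eta)$. By Proposition 3, the new value of $\rho$ is at least $\beta/2$. ■

### 4.3 Solves

In a solve round the right vectors depend on $\xi$ and may reproduce the term $\beta\xi$ in (10). They depend on $\xi$, however, through linear maps that were fixed when the systems were chosen. Just after that choice we move in a direction $\xi_0$. Every later move then creates a term $\xi_0\odot\xi$, and we arrange that those linear maps miss it.

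PROPOSITION 5 *Suppose that the systems of an iteration have just been chosen and that $\beta_0$ is admissible. There is a move of amplitude $\beta_0$ after which $\eta^2\beta_0$ is admissible. The rest of the iteration can then be answered so that the admissible amplitude $\beta$ becomes $\eta^2\beta$ in a product round and $\eta^2\beta_0\beta$ in a solve round.*

Proof: Let $G_0,y_0,u_0,V_0,W_0$ be the current objects. Number the moves from this point on by $m=0,1,\dots$, with amplitudes $\beta_m$ and vectors $\xi_m,f_m$. There are at most $s+1$ of them in the iteration.

*The form of the answers.* The algorithm does not break down on $G_0$, so each chosen system is nonsingular for $G_0$. By (5), the left side of (3) for a later matrix $G'$ differs from that for $G_0$ by fixed linear maps applied to vectors in the ranges of $G'-G_0$ and $(G'-G_0)^T$. Move these terms to the right and invert the system for $G_0$. The right vector of the answer to system $l$ then lies in

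$$y^{[l]}+T_l\operatorname{span}\{\xi_m\}+T_l'\operatorname{span}\{f_m\},\qquad l=1,\dots,p.\tag{13}$$

The spans include the move made in that round, and $y^{[l]}$ is the right vector that $G_0$ would give for the same right-hand side. The linear maps $T_l$ and $T_l'$ depend only on the system and on $G_0$.

Define one more map by

$$\Phi_0=I+2\operatorname{Diag}(u_0),\qquad T_0=(I-\Phi_0G_0)^{-1}\Phi_0 .$$

*The first move.* By (a), (8) and (12), there is a set $\mathcal I$ of $rR$ coordinates with

$$\ell_{\mathcal I}(V_0+\mathbb Ry_0)+\ell_{\mathcal I}(W_0)\le\eta^2.\tag{14}$$

Arrange these coordinates in $r$ rows and $R$ columns, with unit vectors $e_{\alpha\nu}$. Define an isometry $H:\mathbb R^R\to\mathbb R^n$ by

$$Ht=r^{-1/2}\sum_{\alpha,\nu}t_\nu e_{\alpha\nu}.$$

Let $\Pi=I-P_{W_0}$, and put

$$U_0=V_0+\mathbb Ry_0+\sum_{l=0}^pT_l\Pi H\,\mathbb R^R .$$

By (b), $\ell_{\mathcal I}(U_0)\le\eta^2+(p+1)R\le rR/4$. Hence some row $\alpha$, with coordinate set $\mathcal J$, satisfies

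$$\ell_{\mathcal J}(U_0)\le R/4.\tag{15}$$

For this row define the unit vector $g=R^{-1/2}\sum_\nu e_{\alpha\nu}$ and the isometry $Dt=\sum_\nu t_\nu e_{\alpha\nu}$. Then

$$g\odot Ht=(rR)^{-1/2}Dt.\tag{16}$$

Make the first move with $\xi_0=\Pi g/\|\Pi g\|$. By (c) and (14), $\xi_0=g+O(\eta)$, and the projection of $\xi_0$ onto $V_0+\mathbb Ry_0$ is $O(\eta)$. Proposition 3 shows that $\eta^2\beta_0$ is then admissible.

*The choice of a later move.* Product rounds are handled by Proposition 4. Consider a solve round, with current objects $G,y,u,f,V,W$ and amplitude $\beta$. Let $U$ be spanned by

- $U_0$, $V$ and $y$;
- the vectors $y^{[l]}$ and $T'_lf$, for $1\le l\le p$;
- the vectors $T_l\xi_m$ ($0\le l\le p$) and $T_l'f_m$ ($1\le l\le p$), for the earlier moves $m\ge0$.

All of these are determined before $\xi$ is chosen. Counting them gives

$$\dim U-\dim U_0\le(p+1)(s+1)+2p+(2p+1)s\le L .$$

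By (b) and (15), $\ell_{\mathcal J}(U)\le R/4+L=5L/2$.

Let $S=\{t\in\mathbb R^R:\Pi Ht\perp W\}$. Since $\Pi Ht\perp W_0$ for every $t$ and $\dim W-\dim W_0\le L$, we have $\dim S\ge5L$. Apply (c) to the image under $D$ of an orthonormal basis of $S$. It yields a unit vector $t\in S$ with $\|P_UDt\|^2\le1/2$, that is,

$$\operatorname{dist}(Dt,U)\ge1/\sqrt2.\tag{17}$$

Move with $\xi=\Pi Ht/\|\Pi Ht\|$. This vector is orthogonal to $W$, and $\xi=Ht+O(\eta)$ by (14). Moreover $T_l\xi\in U_0$ for $0\le l\le p$. By (13), all right vectors of this round lie in $U$, and so does the next space $V$.

*The new solution.* It remains to bound $\operatorname{dist}(y',U)$. By (9),

$$u'-u=G_0(y'-y)+q,$$

where $q$ lies in the span of $\xi$ and the earlier $\xi_m$. Thus $T_0q\in U$. Rewrite (11) as

$$y'-y=\Phi_0(u'-u)+(u+u'-2u_0)\odot(u'-u).$$

Eliminating the first occurrence of $u'-u$ gives

$$y'=y+T_0q+(I-\Phi_0G_0)^{-1}\big[(u+u'-2u_0)\odot(u'-u)\big].\tag{18}$$

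The amplitudes satisfy $\beta_{m+1}\le\eta^2\beta_m$. Summing (10) over the moves therefore shows that both $u-u_0$ and $u'-u_0$ equal $\beta_0(\xi_0+O(\eta))$. Also $(I-\Phi_0G_0)^{-1}=I+O(\eta)$. By (10) and (16), the last term of (18) is

$$2\beta_0\beta\big(\xi_0\odot\xi+O(\eta)\big)=2\beta_0\beta\big((rR)^{-1/2}Dt+O(\eta)\big).$$

The first two terms of (18) lie in $U$. Hence, by (17) and the smallness of $\epsilon_0$,

$$\operatorname{dist}(y',U)\ge2\beta_0\beta\,(rR)^{-1/2}\big(2^{-1/2}-O(\epsilon_0)\big)\ge2\eta\beta_0\beta .$$

So $\eta^2\beta_0\beta$ is admissible. ■

### 4.4 The optimal order

THEOREM 1 *For all $p,s\ge1$ there are constants $c_*>0$ and $C_*=O(p^5s^3)$, depending only on $p$ and $s$, with the following property. Let $0<\delta\le\eta_0$, $k\ge1$ and $n\ge C_*k$. Let $(j_1,\dots,j_k)$ be a schedule, and put $E=\prod_i(j_i+1)$.*

1. *For every deterministic algorithm of type $(p,s)$ with this schedule, there is a problem in $\mathcal P(n,\delta)$ on which it breaks down or returns $\tilde y$ with*
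$$\|\tilde y-y^*\|\ge(c_*\delta)^E .$$
2. *The Q method of Section 3 with this schedule achieves $\|\tilde y-y^*\|\le(K\delta)^E$ on every problem in $\mathcal P(n,\delta)$.*

Proof: Part 2 is Proposition 2. For part 1, take $C_*$ from (8) and assume that the algorithm never breaks down on the family. Answer its queries as in Propositions 4 and 5.

Let $B_i$ be the amplitude after iteration $i$, with $B_0=\eta^2\delta/2$. Iteration $i$ has at most $s+1$ moves, and each multiplies the amplitude by $\eta^2$. At most $j_i$ of them multiply it also by $\beta_0$, where $\eta^{2s}B_{i-1}\le\beta_0<1$. With $\tau=\eta^{2s+2}$ we obtain

$$B_i\ge(\tau B_{i-1})^{j_i+1}.$$

Since $j_i\ge1$, this implies $\tau^2B_i\ge(\tau^2B_{i-1})^{j_i+1}$. Hence $B_k\ge(\tau^2B_0)^E$.

After the algorithm has returned $\tilde y$, make one more move, of amplitude $B_k$. The problems before and after this move give the same run. By (10), their solutions differ by at least $B_k/2$. On one of them the error is therefore at least $B_k/4\ge(c_*\delta)^E$, where $c_*=\eta^{4s+6}/8$. ■

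Letting $k$ grow gives an iteration count that is exact up to an additive constant.

COROLLARY 1 *Fix $p$, $s$, $1\le j\le s$ and $\delta\le\eta_0$. Let $\epsilon$ be small, and let $n$ be at least a sufficiently large constant times $\log\log(1/\epsilon)$. Among deterministic algorithms of type $(p,s)$ with at most $j$ solve rounds per iteration, the least number of iterations that guarantees error $\epsilon$ on $\mathcal P(n,\delta)$ is*

$$\log_{j+1}\log(1/\epsilon)+O(1).$$

*The Q method attains this bound. The constants depend only on $p$, $s$ and $\delta$.*

Proof: Part 2 of Theorem 1 gives the upper bound. The least number $k$ therefore satisfies $n\ge C_*k$, and part 1 gives $(c_*\delta)^{(j+1)^k}\le\epsilon$. ■

Letting $\delta$ tend to zero instead gives a statement in fixed dimension.

COROLLARY 2 *Let $n\ge C_*$. Consider a deterministic rule that maps $\zeta$ to $\zeta^+$ by one iteration of type $(p,s)$ with at most $j$ solve rounds, $1\le j\le s$. Suppose that, whenever $\|\zeta-\zeta^*\|\le r_0$, the rule is defined and*

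$$\|\zeta^+-\zeta^*\|\le K'\|\zeta-\zeta^*\|^{\varrho},$$

*with the same positive $K'$, $r_0$ and $\varrho$ for all problems in $\mathcal P(n,\eta_0)$. Then $\varrho\le j+1$.*

Proof: Start the rule at $\zeta^\circ$ on $\mathcal P(n,\delta)$, where the initial error is $O(\delta)$. Theorem 1 with $k=1$ gives $(c_*\delta)^{j+1}\le K'(O(\delta))^{\varrho}$ for all small $\delta$. ■

In particular, with one solve per iteration, no choice of rotation, step lengths or centering parameter raises the uniform order of the Q method above two. Since $\mathcal Q$ is isomorphic to the cone of $2\times2$ positive semidefinite matrices, the lower bounds also hold for block diagonal semidefinite programs.

The condition $n\ge C_*k$ is necessary up to the value of $C_*$, because $n$ products reveal $G$. The theorem does not cover randomized algorithms, or algorithms that read $A$ or a triangular factor entry by entry.
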